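\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{AS-ONE: One Additional Sample per Iteration Gives Optimal Complexity without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex weighted sums, finite or infinite, are minimized over a box or any other closed convex set. We show that one additional sample per iteration can replace the knowledge of the problem constants, at the price of a constant factor in the leading term of the complexity. The main tool is a rule that validates any number of arbitrary search directions on a single sample. It needs no Lipschitz gradient, and the number of directions enters only through an additive logarithmic term. The resulting method, AS-ONE, attains the minimax complexity of several problem classes at once, with the optimal dependence on all constants. The rates are $\eps^{-4}$ for smooth problems, $\eps^{-3}$ under mean-square smoothness, $\eps^{-(3p-2)/(p-1)}$ for noise with an unknown tail index $p$, and $\delta^{-1}\eps^{-3}$ without smoothness. None of these bounds depends on the number of terms or on the weights. For smooth problems, a variant that needs neither a tolerance nor a budget keeps the rates and converges almost surely.
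\end{abstract}

\textbf{Key words:} Additional Sampling, Parameter-Free Methods, Oracle Complexity, Heavy-Tailed Noise, Variance Reduction, Almost Sure Convergence.

\textbf{MSC Classification:} 90C15, 90C26, 90C60, 65K05

\section{Introduction}

The problem studied here is
\begin{equation}\label{problem}
\min_{x\in S} f(x):=\sum_{i=1}^N w_if_i(x),\qquad w_i\ge0,\quad \sum_{i=1}^Nw_i=1,
\end{equation}
where $S\subseteq\R^n$ is closed and convex, for instance a box, and $N\le\infty$. A sample is an index $i$ drawn with probability $w_i$. Except where $N$ appears explicitly, everything below also applies to a general expectation $f=\E f_i$.

Additional sampling methods \cite{LSOS,ipas,lsnmbb} compute a step from a mini-batch, which may be chosen in any way, and judge it on a second, independent sample, usually of size one. Their aim is a cheap counterpart of the deterministic line search: a safeguard that works for any direction and asks the user for no constants. Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{asbox} carried this idea over to box constraints with the method AS-BOX and proved its almost sure convergence. Their complexity bound for accuracy $\nu$ is $\lceil (N-1)/q\rceil+O(\nu^{-2})$ iterations with $q\le\min_iw_i$, and it is obtained by waiting for the full sample. It therefore shows no saving over the projected gradient method. This leaves open how much one additional sample can guarantee.

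The benchmark is set by tuned methods. Let $\Delta$ be the initial gap, $L$ the Lipschitz constant of the gradient and $\sigma^2$ the variance. The minimax number of samples needed for a gradient of norm $\eps$ is of order $L\Delta\sigma^2\eps^{-4}$, and of order $L\Delta\sigma\eps^{-3}$ under mean-square smoothness \cite{arjevani,spider}. Optimal rates are also known for heavy-tailed noise \cite{liuzhou,zhangheavy}, finite sums \cite{peng} and nonsmooth functions \cite{cmo}. Each class has its own method, with parameters computed from the constants of the class.

Methods that avoid this tuning pay for it in different ways. Stochastic step search \cite{jsx,ps} sets its sample sizes from variance bounds, and the analysis in \cite{jsx} uses $O(\eps^{-6})$ function values. Line search on a common mini-batch \cite{slam} and auto-conditioned steps \cite{lan} remove $L$ from the input but work with prescribed batch sizes. AdaGrad-type rules \cite{storm,ward} have a worse than optimal dependence on the constants. Grid search recovers that dependence under light-tailed noise, but multiplies the complexity by logarithmic factors \cite{attia,khaled}. If the tail index $p$ is unknown, normalized methods give $\eps^{-2p/(p-1)}$ in place of $\eps^{-(3p-2)/(p-1)}$ \cite{hubler,liuzhou}. A recent variance-reduced scheme adapts to several smoothness and noise conditions and uses validation queries to select among checkpoints \cite{jiang}. For convex problems, a multiplicative price of adaptivity is known to be unavoidable \cite{price}.

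We show that, for stationary points, the multiplicative price is a constant. The contributions are the following.
\begin{itemize}
\item A validation theorem (Theorem \ref{thm:val}). Given $M$ arbitrary, even adversarial, rules that propose directions, one sample per iteration enforces sufficient decrease of the true objective and leaves no rule with a significant unused rate of descent. The cost is an additive term proportional to $\log M$.
\item A single method with the optimal leading term on the smooth, mean-square smooth, heavy-tailed and nonsmooth classes (Theorems \ref{thm:smooth} and \ref{thm:nonsmooth}). It is given only the tolerance and the budget. We know of no earlier method with this property. Under the basic assumption of \cite{asbox} it needs $O((L\Delta/\nu^2)^{3/2})$ gradient evaluations as $\nu\to0$, whatever $N$ and the weights are.
\item For smooth problems, a variant whose only input is $x_0$, with the same rates in expectation and almost sure convergence (Theorem \ref{thm:any}).
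\end{itemize}

The main change from \cite{asbox} is that the outcome of the test is accumulated instead of being reduced to pass or fail. Each rule owns a credit, which grows by the decrease it achieves on the additional sample and shrinks by a charge for the step length it was granted. Its next step is proportional to its credit. Several ingredients are known. Multiplicative credits come from the Prod algorithm \cite{prod} and from coin betting \cite{coin}, and adding the steps of several learners is due to \cite{combine}. Step sizes are learned online in \cite{mechanic,zhuang}. Sampling the gradient at a random point of the step comes from \cite{cmo,zhangns}. What we add is the charge and its analysis. It turns the objective plus the total credit into a supermartingale that bounds the length of the path. Every complexity result below follows from that bound.

{\bf Paper organization.} Section \ref{sec2} collects the stationarity measures and a lemma on averages. Section \ref{sec3} treats arbitrary directions. Section \ref{sec4} supplies the directions of AS-ONE and proves the complexity bounds. Section \ref{sec5} removes the tolerance and the budget from the input, and Section \ref{sec6} contains conclusions.

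{\bf Notation.} The norm is Euclidean, $\pi_S$ is the projection onto $S$, and $\mathcal N_S(y)$ is the normal cone of $S$ at $y$. The indicator of an event $A$ is $\one_A$. For $\lambda>0$ and $t\ge0$ we put $\psi_\lambda(t)=\min\{t^2/\lambda,t\}$, which is nonincreasing in $\lambda$.

\section{Preliminaries}\label{sec2}

The stationarity measure of \cite{asbox} is the norm of $d(x):=\pi_S(x-\nabla f(x))-x$.

\begin{theorem}\cite{bmr}\label{thm:bmr}
If $f$ is continuously differentiable and $x\in S$, then $\nabla f(x)^Td(x)\le-\|d(x)\|^2$, and $d(x)=0$ exactly when $x$ is stationary for \eqref{problem}.
\end{theorem}

We work with the usual trust-region measure. For $x\in S$ and $\delta>0$ let
$$U(x,\delta):=\{v:\ \|v\|\le1,\ x+\delta v\in S\},\qquad \chi_\delta(x):=\max_{v\in U(x,\delta)}-\nabla f(x)^Tv\ \ge 0 .$$
By convexity, $\chi_\delta(x)$ is nonincreasing in $\delta$. It equals $\|\nabla f(x)\|$ if $S=\R^n$. If $\|d(x)\|>\delta$, then $d(x)/\|d(x)\|\in U(x,\delta)$. Hence Theorem \ref{thm:bmr} gives
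\begin{equation}\label{dchi}
\|d(x)\|\le\max\{\chi_\delta(x),\delta\}.
\end{equation}
When no modulus of continuity of $\nabla f$ is assumed, we use the distance from the origin to
$$\Gamma_\delta(x):=\operatorname{conv}\{\nabla f(z): z\in S,\ \|z-x\|\le\delta\}+\operatorname{conv}\!\!\bigcup_{y\in S,\ \|y-x\|\le\delta}\!\!\mathcal N_S(y).$$
For $S=\R^n$ this is the Goldstein subdifferential used in \cite{cmo,zhangns}.

\begin{lemma}\label{lem:avg}
Let $\xi_1,\dots,\xi_W$ be martingale differences such that the conditional expectation of $\psi_{\eps W}(\|\xi_t\|)$ given the past is at most $\eps$. Then $\E\|\sum_t\xi_t\|\le3\eps W$.
\end{lemma}
\begin{proof}
Split $\xi_t$ into its parts on $\{\|\xi_t\|\le\eps W\}$ and on $\{\|\xi_t\|>\eps W\}$, and subtract the conditional mean from each. The sum of the first parts has second moment at most $W\cdot\eps W\cdot\eps$. The sum of the second parts has first moment at most $2W\eps$.
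\end{proof}

\section{Arbitrary Directions: AS-VAL method}\label{sec3}

A \emph{rule} is any measurable procedure that returns a vector of $U(x_k,\ell_k)$ when given the iterate $x_k$ and a radius $\ell_k$. It may use the whole history, outside data and its own randomness. It cannot see samples that have not yet been drawn.

\subsection{The Algorithm}

\noindent{\bf Algorithm 1: AS-VAL} (\textbf{A}dditional \textbf{S}ampling - \textbf{VAL}idation)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Input: $x_0\in S$, $\eps>0$, $K\in\mathbb N$, $M$ rules, $\eta>0$, $\Lambda\in(0,K/16]$. Set $\gamma=\Lambda/(\eps K)$, $\kappa=8\Lambda/K$, $c_0^j=\eta/M$ for all $j$, $\bar\ell_{-1}=\gamma\eta$ and $k=0$.
\item[\textbf{S1}] \textit{Radius and charge.} Set $c_k=\sum_jc_k^j$ and
$$\ell_k=\gamma c_k,\quad \bar\ell_k=(1-\kappa)\bar\ell_{k-1}+\kappa\ell_k,\quad \rho_k=\ell_k/\bar\ell_k,\quad \varphi_k=\eps(2+\rho_k).$$
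\item[\textbf{S2}] \textit{Search directions.} Obtain $v_k^j\in U(x_k,\ell_k)$ from rule $j$, for $j=1,\dots,M$.
\item[\textbf{S3}] \textit{Iterate update.} Set $x_{k+1}=x_k+\gamma\sum_jc_k^jv_k^j$.
\item[\textbf{S4}] \textit{Additional sampling.} Draw one sample $i_k'$ and, independently, $t_k$ uniformly from $[0,1]$. Set $z_k=x_k+t_k(x_{k+1}-x_k)$ and $g_k=\nabla f_{i_k'}(z_k)$.
\item[\textbf{S5}] \textit{Credit update.} Let $\hat r_k^j$ be the projection of $r_k^j=-g_k^Tv_k^j$ onto the interval $[-\frac1{4\gamma},\frac1{4\gamma}]$. Set
$$c_{k+1}^j=c_k^j\big(1+\gamma(\hat r_k^j-\varphi_k)\big).$$
\item[\textbf{S6}] \textit{Counter update.} Increase $k$ by one. If $k<K$, return to S1. Otherwise output $\hat x=x_R$, where $R$ is independent and uniform on $\{0,\dots,K-1\}$.
\end{itemize}

Since $\rho_k\le1/\kappa$ and $\gamma\eps\le1/16$, we have $\gamma\varphi_k\le1/4$. The factor in S5 thus lies in $[1/2,5/4]$, and the credits stay positive. The point $x_{k+1}$ is a convex combination of the points $x_k+\ell_kv_k^j$. It is therefore feasible, and $\|x_{k+1}-x_k\|\le\ell_k$.

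If the projection in S5 is ignored, the average of $c_{k+1}-c_k$ over $t_k$ is
$$f_{i'_k}(x_k)-f_{i'_k}(x_{k+1})-\varphi_k\ell_k .$$
This is the surplus in a sufficient decrease test on the additional sample. The term $\rho_k$ penalizes sudden growth of the radius and is needed only for variance reduction.

Let $\F_k$ be generated by everything that precedes step S4 of iteration $k$. Then $c_k^j$, $\ell_k$, $\bar\ell_k$, $v_k^j$ and $x_{k+1}$ are $\F_k$-measurable.

\subsection{Convergence analysis}

All bounds are assumed on a level set only, and the algorithm uses none of them.

\begin{assumption}\label{A1}
The function $f$ is continuously differentiable, $\E\nabla f_i(x)=\nabla f(x)$ and $f(x)\ge f_{low}$ on $S$, and $\Delta:=f(x_0)-f_{low}>0$. Moreover, $\|\nabla f\|\le G$ on
$\Omega:=\{x\in S: f(x)-f_{low}\le100\Delta\}.$
\end{assumption}

Such a $G$ exists if $S$ is compact. If $S=\R^n$ and $\nabla f$ is $L$-Lipschitz, one can take $G^2=200L\Delta$.

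\begin{assumption}\label{A2}
The integer $W\ge1$ is a power of two, and
$$\E\,\psi_{\eps W}(\|\nabla f_i(x)-\nabla f(x)\|)\le\eps\quad\text{for all }x\in\Omega.$$
\end{assumption}

By Lemma \ref{lem:avg}, $W$ samples estimate the gradient to accuracy $3\eps$. For $p\in(1,2]$ we have $\psi_\lambda(t)\le t^p/\lambda^{p-1}$. Hence the moment bound
\begin{equation}\label{moment}
\E\|\nabla f_i(x)-\nabla f(x)\|^p\le\sigma^p
\end{equation}
on $\Omega$ implies A\ref{A2} for every power of two $W\ge(\sigma/\eps)^{p/(p-1)}$.

In this section we suppose that
\begin{equation}\label{cond}
\eta\le\Delta,\qquad \Lambda\ge\log(100M\Delta/\eta),\qquad K\ge16\Lambda\max\{W,G/\eps\}.
\end{equation}
In particular,
\begin{equation}\label{small}
\gamma G\le\tfrac1{16},\qquad \gamma\eps W\le\tfrac1{16},\qquad \kappa W\le\tfrac12,\qquad W/K\le0.014 .
\end{equation}
Define
$$V_k:=f(x_k)-f_{low}+c_k,\qquad a_k^j:=-\nabla f(z_k)^Tv_k^j,\qquad \xi_k:=g_k-\nabla f(z_k).$$
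Let $\tau$ be the first $k<K$ with $V_k>100\Delta$, and let $\tau=K$ if there is none. This is a stopping time, and $\tau\ge1$ because $V_0\le2\Delta$.

\begin{lemma}\label{lem:level}
Under A\ref{A1} and \eqref{cond}, the segment $[x_k,x_{k+1}]$ lies in $\Omega$ whenever $k<\tau$.
\end{lemma}
\begin{proof}
We have $f(x_k)-f_{low}\le100\Delta-c_k$. Suppose that the segment leaves $\Omega$, and let $y$ be its first point with $f(y)-f_{low}=100\Delta$. Then $[x_k,y]\subset\Omega$, so $c_k\le f(y)-f(x_k)\le G\ell_k\le c_k/16$. This is impossible.
\end{proof}

The next theorem is the central result. Part a) plays the role of the Armijo condition. Part b) plays the role of the condition that steps are not too short, for all rules at once.

\begin{theorem}\label{thm:val}
Let A\ref{A1}, A\ref{A2} and \eqref{cond} hold. Then, for any $M$ rules:
\begin{itemize}
\item[a)] $\PP(\tau<K)\le1/50$ and $\displaystyle \E f(x_\tau)\le f(x_0)+\eta-\eps\,\E\sum_{k<\tau}\ell_k(1+\rho_k)$;
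\item[b)] $\displaystyle \E\sum_{k<\tau}\big(a_k^j-4\gamma(a_k^j)^2\big)\le9\eps K$ for every $j$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $k$ and $j$, work on the event $\{k<\tau\}$, and drop both indices. Let $\E'$ be the expectation given $\F_k$ and $t_k$, and put $\lambda=1/(8\gamma)$. By Lemma \ref{lem:level} and \eqref{small}, we have $|a|\le\lambda$ and $\E'\psi_\lambda(\|\xi\|)\le\eps$. Moreover, $|r-a|\le\|\xi\|$, and $\hat r$ is the projection of $r$ onto $[-2\lambda,2\lambda]$. Therefore
\begin{align*}
|\hat r-r|&\le\max\{\|\xi\|-\lambda,0\}\le\psi_\lambda(\|\xi\|),\\
(\hat r-a)^2&\le\min\{\|\xi\|,3\lambda\}^2\le3\lambda\psi_\lambda(\|\xi\|).
\end{align*}
Since $\E'r=a$, it follows that
\begin{equation}\label{clip}
|\E'\hat r-a|\le\eps,\qquad \gamma\,\E'(\hat r-a)^2\le\tfrac38\eps .
\end{equation}

a) Because $t_k$ is uniform,
$$f(x_{k+1})-f(x_k)=\E\big(\nabla f(z_k)^T(x_{k+1}-x_k)\mid\F_k\big)=-\gamma\sum_jc_k^j\,\E(a_k^j\mid\F_k).$$
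Step S5 gives $c_{k+1}-c_k=\gamma\sum_jc_k^j(\hat r_k^j-\varphi_k)$. Adding the two identities and using \eqref{clip}, we obtain on $\{k<\tau\}$
$$\E(V_{k+1}-V_k\mid\F_k)\le\ell_k(\eps-\varphi_k)=-\eps\ell_k(1+\rho_k).$$
The credits and iterates are bounded for fixed $K$, so we may take expectations and sum:
\begin{equation}\label{super}
\E V_\tau+\eps\,\E\sum_{k<\tau}\ell_k(1+\rho_k)\le V_0=\Delta+\eta\le2\Delta .
\end{equation}
This gives the inequality in a). Since $V_\tau\ge0$, Markov's inequality gives $\PP(\tau<K)\le\PP(V_\tau>100\Delta)\le1/50$.

b) We first bound the sum of the charges. The definition of $\bar\ell_k$ gives
$$\kappa(\rho_k-1)=(1-\kappa)(1-\bar\ell_{k-1}/\bar\ell_k)\le(1-\kappa)\log(\bar\ell_k/\bar\ell_{k-1}).$$
For $k<\tau$ we have $\ell_k\le100\gamma\Delta$, and hence $\log(\bar\ell_{\tau-1}/\bar\ell_{-1})\le\log(100\Delta/\eta)\le\Lambda$. Thus
\begin{equation}\label{rho}
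\sum_{k<\tau}\rho_k\le K+\Lambda/\kappa=\tfrac98K .
\end{equation}
Next let $y=\gamma(\hat r-\varphi)\ge-1/2$, so that $\log(1+y)\ge y-y^2$. Since $\gamma\varphi\le1/4$,
$$y^2/\gamma\le2\gamma\hat r^2+2\gamma\varphi^2\le4\gamma a^2+4\gamma(\hat r-a)^2+\varphi/2 .$$
Together with \eqref{clip}, this yields on $\{k<\tau\}$
$$\frac1\gamma\,\E'\log\frac{c_{k+1}^j}{c_k^j}\ \ge\ a-4\gamma a^2-\tfrac52\eps-\tfrac32\varphi_k\ =\ a-4\gamma a^2-\tfrac{11}2\eps-\tfrac32\eps\rho_k .$$
By Jensen's inequality and \eqref{super}, $\E\log(c_\tau^j/c_0^j)\le\log(2M\Delta/\eta)\le\Lambda=\gamma\eps K$. Summing over $k<\tau$ and using \eqref{rho}, we bound the left side of b) by $(1+\frac{11}2+\frac{27}{16})\eps K\le9\eps K$.
\end{proof}

We will use part a) through its consequence
\begin{equation}\label{path}
\E\sum_{k<\tau}\ell_k(1+\rho_k)\le\frac{2\Delta}\eps .
\end{equation}

Given a gradient estimate $m$, let $v_k(m)$ be the minimizer of $m^Tv$ over $U(x_k,\ell_k)$ that has the least norm. We now show that one accurate estimate among the rules is enough.

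\begin{assumption}\label{A3}
There is $\delta>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le\eps(1+\|x-y\|/\delta)$ for all $x,y\in\Omega$.
\end{assumption}

If $\nabla f$ is H\"older continuous with exponent $\alpha\in(0,1]$ and constant $L$, this holds with $\delta=(\eps/L)^{1/\alpha}$. From now on, $\delta_K:=100\Delta/(\eps K)$.

\begin{theorem}\label{thm:est}
Let A\ref{A1}--A\ref{A3} and \eqref{cond} hold, and let $K\ge\Delta/(\eps\delta)$. Suppose that, for a fixed $k_0\in\{0,\dots,W\}$, some rule returns $0$ for $k<k_0$ and $v_k(m_k)$ for $k\ge k_0$, where
\begin{equation}\label{track}
\E\sum_{k_0\le k<\tau}\|m_k-\nabla f(x_k)\|\le8\eps K .
\end{equation}
Then, whatever the other rules do,
\begin{equation}\label{success}
\PP\big(\chi_{\delta_K}(\hat x)\le1000\eps\big)\ge0.9 .
\end{equation}
\end{theorem}
\begin{proof}
Drop the index of this rule and let $k_0\le k<\tau$. Put $e_k=\|m_k-\nabla f(x_k)\|$, and let $v^*$ attain $\chi_{\ell_k}(x_k)$. Then
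$$-\nabla f(x_k)^Tv_k\ge-m_k^Tv_k-e_k\ge-m_k^Tv^*-e_k\ge\chi_{\ell_k}(x_k)-2e_k .$$
By A\ref{A3}, $a_k\ge\chi_{\ell_k}(x_k)-e_k'$ with $e_k'=2e_k+\eps(1+\ell_k/\delta)$. From \eqref{path} and \eqref{track},
$$\E\sum_{k_0\le k<\tau}e'_k\le17\eps K+2\Delta/\delta\le19\eps K.$$
By \eqref{small},
$$a_k-4\gamma a_k^2\ge\min\{\tfrac34a_k,\tfrac54a_k\}\ge\tfrac34\chi_{\ell_k}(x_k)-\tfrac54e_k' .$$
Since $a_k=0$ for $k<k_0$, Theorem \ref{thm:val} b) gives
$$\E\sum_{k_0\le k<\tau}\chi_{\ell_k}(x_k)\le\tfrac43\big(9+\tfrac54\cdot19\big)\eps K\le44\eps K .$$
Consider the four events $\{\tau<K\}$, $\{R<k_0\}$, $\{R<\tau,\ \ell_R>\delta_K\}$ and $\{k_0\le R<\tau,\ \chi_{\ell_R}(x_R)>1000\eps\}$. By Theorem \ref{thm:val} a), \eqref{small}, \eqref{path} and Markov's inequality, their probabilities are at most $0.02$, $0.014$, $0.02$ and $0.044$. Outside these events, $\chi_{\delta_K}(x_R)\le\chi_{\ell_R}(x_R)\le1000\eps$.
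\end{proof}

{\bf Remark 1.} By \eqref{dchi}, the event in \eqref{success} implies $\|d(\hat x)\|\le1000\eps$ when $K\ge\Delta/\eps^2$. For $S=\R^n$ no such condition is needed.

{\bf Remark 2.} Theorem \ref{thm:est} quantifies the observation in \cite{asbox} that the mini-batch may be arbitrary. Suppose that $\nabla f$ is $L$-Lipschitz and that one unknown source among $M$ supplies accurate gradients. Then $O(L\Delta/\eps^2+(W+G/\eps)\Lambda)$ additional samples suffice. The number of steps and the sample size $W$ are added, not multiplied.

\section{Sampled Directions: AS-ONE method}\label{sec4}

Since extra rules cost almost nothing, no sample size has to be chosen. We build directions for all dyadic sample sizes from one stream of samples and let the credits decide among them.

\subsection{The Algorithm}

For $b\in\mathbb N$, the \emph{$b$-windows} are the sets $\{0,\dots,b-1\}$, $\{b,\dots,2b-1\}$, and so on. For $k\ge b$, let $I_b(k)$ be the $b$-window preceding the one that contains $k$.

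\medskip
\noindent{\bf Algorithm 2: AS-ONE} (\textbf{A}dditional \textbf{S}ampling - \textbf{ONE} sample)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Input: $x_0\in S$, $\eps>0$, $K$. Let $M$ be the number of rules in S2, $\eta=1/K$ and $\Lambda=\log(100MK^2)$, where we require $K\ge16\Lambda$. Set $T_0=0$ and run AS-VAL with the following two steps.
\item[\textbf{S2}] \textit{Search directions.} For every power of two $b$ with $1\le b\le K$, use three rules.
\begin{itemize}
\item \textit{Mini-batch:} return $0$ if $k<b$, and otherwise $v_k(m_k)$ with
$$m_k=\frac1b\sum_{t\in I_b(k)}\nabla f_{i_t}(x_t).$$
\item \textit{Recursive:} return $0$ if $k<b$, and otherwise $v_k(m_k)$ with
$$m_k=T_k+\frac1b\sum_{t\in I_b(k)}\big(\nabla f_{i_t}(x_t)-T_t\big).$$
\item \textit{Inertial:} return $v_0=0$ and $v_k=\pi_{U(x_k,\ell_k)}\big(v_{k-1}-g_{k-1}/(\eps b)\big)$.
\end{itemize}
If $N\le K$, add the \textit{full-sample} rule $v_k(m_k)$ with $m_k=\nabla f(x_t)+T_k-T_t$ and $t=N\lfloor k/N\rfloor$.
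\item[\textbf{S4}] \textit{Sampling.} Perform step S4 of AS-VAL. Also draw an independent sample $i_k$ and set $T_{k+1}=T_k+\nabla f_{i_k}(x_{k+1})-\nabla f_{i_k}(x_k)$.
\end{itemize}

Each iteration draws two samples and evaluates three gradients. The full-sample rule adds at most $2K$ evaluations in total. If it is omitted, all results hold with $N$ replaced by $\infty$. We have $M=O(\log K)$ and $\Lambda=O(\log K)$. For a box, the subproblems over $U(x_k,\ell_k)$ are solved by sorting the breakpoints of a projection arc. Further rules, such as spectral or quasi-Newton ones, may be added, and they affect the results only through $\log M$.

The sequence $T_k$ is the recursion of SARAH and SPIDER \cite{spider,sarah}. The inertial rule is a constrained form of the online gradient step in \cite{cmo}. The use of a bounded domain to control heavy tails in that step follows \cite{liuoco}.

\subsection{Convergence analysis}

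For AS-ONE, condition \eqref{cond} is implied by
\begin{equation}\label{overhead}
K\ge\Delta+1/\Delta,\qquad K\ge16\Lambda\max\{W,G/\eps\}.
\end{equation}
This holds for all $K$ above a threshold of order $\Delta+1/\Delta+B\log B$, where $B=2+W+G/\eps$. We call this threshold the \emph{overhead}. The recursive rules are useful under the following condition.

\begin{assumption}\label{A4}
There is $\bar L>0$ such that $\E\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\bar L^2\|x-y\|^2$ for all $x,y\in\Omega$.
\end{assumption}

Put $Z_k=T_k-\nabla f(x_k)$. Its increments are martingale differences. Their variance is quadratic in the step length, whereas the length of the path is linear in it. The term $\rho_k$ in the charge bridges this gap.

\begin{lemma}\label{lem:rec}
Let A\ref{A1}, A\ref{A2}, A\ref{A4} and \eqref{overhead} hold. For every integer $1\le b\le W$,
$$\sum_{k<K}\ \max_{\max\{0,k-2b\}\le t\le k}\E\big(\one_{k<\tau}\|Z_k-Z_t\|\big)\le\frac{5\bar L\sqrt b\,\Delta}{\eps}.$$
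\end{lemma}
\begin{proof}
Fix $t$. For $k\ge t$ put $H_k=\E(\one_{k\le\tau}\|Z_k-Z_t\|^2/\bar\ell_{k-1})$, so that $H_t=0$. On $\{k<\tau\}$, the increment $Z_{k+1}-Z_k$ has conditional mean zero given $\F_k$. By Lemma \ref{lem:level} and A\ref{A4}, its conditional second moment is at most $\bar L^2\ell_k^2$. Since $\bar\ell_k$ is $\F_k$-measurable and $\bar\ell_k\ge(1-\kappa)\bar\ell_{k-1}$,
$$H_{k+1}\le\frac{H_k}{1-\kappa}+\bar L^2\,\E(\one_{k<\tau}\ell_k\rho_k).$$
By \eqref{small}, $(1-\kappa)^{2b}\ge(1-\kappa b)^2\ge1/4$. Hence, for $k\le t+2b$,
$$H_k\le4\bar L^2\sum_{s=t}^{k-1}\E(\one_{s<\tau}\ell_s\rho_s).$$
Now apply
$$\|Z_k-Z_t\|\le\frac{\|Z_k-Z_t\|^2}{4\bar L\sqrt b\,\bar\ell_{k-1}}+\bar L\sqrt b\,\bar\ell_{k-1}.$$
Each $s$ satisfies $k-2b\le s<k$ for at most $2b$ values of $k$. The sum in the statement is therefore at most
$$\bar L\sqrt b\ \E\sum_{k<\tau}\big(2\ell_k\rho_k+\bar\ell_{k-1}\big).$$
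Finally, $\bar\ell_{k-1}=\ell_k-(\bar\ell_k-\bar\ell_{k-1})/\kappa$ gives $\sum_{k<\tau}\bar\ell_{k-1}\le\sum_{k<\tau}\ell_k+\eta/(8\eps)$. By \eqref{path}, the last expectation is at most $(4+\frac18)\Delta/\eps$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let A\ref{A1}, A\ref{A2} and \eqref{overhead} hold. The output of AS-ONE satisfies $\PP(\chi_{\delta_K}(\hat x)\le1000\eps)\ge0.9$ in each of the following cases:
\begin{itemize}
\item[a)] A\ref{A3} holds and $K\ge W\Delta/(\eps\delta)$;
\item[b)] A\ref{A4} holds and $K\ge\sqrt{\min\{W,N\}}\ \bar L\Delta/\eps^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Assumption A\ref{A4} implies A\ref{A3} with $\delta=\eps/\bar L$, so $K\ge\Delta/(\eps\delta)$ in both cases. By Theorem \ref{thm:est}, it remains to find a rule that satisfies \eqref{track}. For $k\ge W$ let
$$\zeta_k=\frac1W\sum_{t\in I_W(k)}\one_{t<\tau}\big(\nabla f_{i_t}(x_t)-\nabla f(x_t)\big).$$
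Lemma \ref{lem:avg} gives $\E\|\zeta_k\|\le3\eps$.

a) Take the mini-batch rule with $b=k_0=W$. For $W\le k<\tau$, A\ref{A3} gives
$$\|m_k-\nabla f(x_k)\|\le\|\zeta_k\|+\eps+\frac\eps\delta\sum_{\max\{0,k-2W\}\le s<k}\ell_s .$$
By \eqref{path}, the left side of \eqref{track} is at most $4\eps K+4W\Delta/\delta\le8\eps K$.

b) If $W\le N$, take the recursive rule with $b=k_0=W$. For $W\le k<\tau$,
$$m_k-\nabla f(x_k)=\zeta_k+\frac1W\sum_{t\in I_W(k)}(Z_k-Z_t).$$
By Lemma \ref{lem:rec}, the left side of \eqref{track} is at most $3\eps K+5\bar L\sqrt W\Delta/\eps\le8\eps K$. If $N<W$, the full-sample rule is present. Its error is $Z_k-Z_t$ with $k-t<N$, so Lemma \ref{lem:rec} with $b=N$ gives \eqref{track} with $k_0=0$.
\end{proof}

The next result assumes no modulus of continuity of the gradient. As in \cite{cmo}, this is what we mean by the nonsmooth case.

\begin{theorem}\label{thm:nonsmooth}
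Let A\ref{A1}, A\ref{A2} and \eqref{overhead} hold with $W\ge G^2/\eps^2$. If $\delta>0$ and $K\ge400W\Delta/(\eps\delta)$, then the output of AS-ONE satisfies
$$\PP\big(\operatorname{dist}(0,\Gamma_\delta(\hat x))\le1000\eps\big)\ge0.9 .$$
\end{theorem}
\begin{proof}
Take the inertial rule with $b=W$, and define $v_K$ by the same formula. Put $\lambda=\eps W$ and $y_k=x_k+\ell_kv_k$. The set $U(x_k,\ell_k)$ is the intersection of the unit ball with a closed convex set containing the origin, so the normal cones of these two sets add. The optimality condition of the projection thus reads
\begin{equation}\label{kkt}
g_k+\lambda(v_{k+1}-v_k)+n_{k+1}+\mu_{k+1}v_{k+1}=0,
\end{equation}
where $n_{k+1}\in\mathcal N_S(y_{k+1})$, $\mu_{k+1}\ge0$, and $\mu_{k+1}=0$ unless $\|v_{k+1}\|=1$. Since $x_{k+1}\in S$, we have $n_{k+1}^Tv_{k+1}\ge0$. Take the inner product of \eqref{kkt} with $v_{k+1}$ and put $u=\|v_{k+1}-v_k\|\le2$. For $k<\tau$ we get
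\begin{align*}
\mu_{k+1}+\tfrac\lambda2\big(\|v_{k+1}\|^2-\|v_k\|^2\big)&\le r_k+(G+\|\xi_k\|)u-\tfrac\lambda2u^2\\
&\le r_k+G^2/\lambda+2\psi_\lambda(\|\xi_k\|).
\end{align*}
Here $G^2/\lambda\le\eps$, and $4\gamma G^2\le\eps/4$ by \eqref{small}. We sum over $k<\tau$ and use $v_0=0$, A\ref{A2} and Theorem \ref{thm:val} b):
\begin{equation}\label{mu}
\E\sum_{k<\tau}\mu_{k+1}\le\E\sum_{k<\tau}a_k+3\eps K\le13\eps K .
\end{equation}

Call a $W$-window $I$ \emph{inner} if $\max I<K-1$. For an inner window put
$$h_I=\frac1W\sum_{k\in I}\big(\nabla f(z_k)+n_{k+1}\big),\qquad P_I=2\sum_{k=\min I}^{1+\max I}\ell_k .$$
For $k,s\in I$, the points $z_k$ and $y_{k+1}$ are within distance $P_I$ of $x_s$. Hence $h_I\in\Gamma_\delta(x_s)$ if $P_I\le\delta$. Summing \eqref{kkt} over $I$ gives
$$W\|h_I\|\le2\lambda+\sum_{k\in I}\mu_{k+1}+\Big\|\sum_{k\in I}\xi_k\Big\| .$$
Let $J$ be the $W$-window that contains $R$, and let $A$ be the event that $\tau=K$ and $J$ is inner. Then $\PP(A)\ge1-0.02-0.014$. By \eqref{mu} and Lemma \ref{lem:avg}, applied to $\one_{k<\tau}\xi_k$,
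$$\E(\one_A\|h_J\|)\le2\eps+13\eps+3\eps=18\eps .$$
Each $\ell_k$ occurs in at most two of the sums $P_I$, so \eqref{path} gives
$$\E(\one_AP_J)\le\frac{8W\Delta}{\eps K}\le\frac{\delta}{50}.$$
By Markov's inequality, the conclusion fails with probability at most $0.034+0.018+0.02<0.1$.
\end{proof}

{\bf Remark 3.} Apart from the overhead and an absolute factor, Theorems \ref{thm:smooth} and \ref{thm:nonsmooth} give the following numbers of gradient evaluations for accuracy $1000\eps$.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llc}
\hline
Class & Evaluations & Lower bound\\\hline
$L$-Lipschitz gradient, $p=2$ & $L\Delta\eps^{-2}(1+\sigma^2/\eps^2)$ & \cite{arjevani,cdhs}\\
$L$-Lipschitz gradient, $1<p<2$ & $L\Delta\eps^{-2}\big(1+(\sigma/\eps)^{p/(p-1)}\big)$ & \cite{liuzhou,zhangheavy}\\
Mean-square smooth, $p=2$ & $\bar L\Delta\eps^{-2}(1+\sigma/\eps)$ & \cite{arjevani,cdhs}\\
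Nonsmooth, $p=2$, $\sigma,\eps\le G$ & $G^2\Delta\,\delta^{-1}\eps^{-3}$ & \cite{cmo}\\\hline
\end{tabular}
\end{center}
The cited lower bounds have the same orders. They concern $S=\R^n$ in high dimension and methods that know all the constants. Those for $p<2$ are proved for zero-respecting methods. In every row the overhead is of lower order as $\eps\to0$. For uniform weights, the bound $\sqrt N\bar L\Delta/\eps^2$ is also optimal \cite{peng}, but AS-ONE attains it only in the range where it dominates the overhead.

We close the section by returning to the setting of \cite{asbox}, where no variance bound is assumed.

\begin{corollary}
Let every $f_i$ have an $L$-Lipschitz gradient, $L\ge1$, and satisfy $f_i\ge f_{low}$ on $\R^n$. Let $2\le Q:=L\Delta/\nu^2<\infty$ and $\eps=\nu/1000$. There is an absolute constant $C$ such that AS-ONE returns $\hat x$ with $\PP(\|d(\hat x)\|\le\nu)\ge0.9$ whenever
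$$K\ge C\big(Q\sqrt{\min\{N,Q\}}+Q\log Q\big)+\Delta+1/\Delta .$$
\end{corollary}
\begin{proof}
The hypotheses give $\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_{low})$, so $\E\|\nabla f_i(x)\|^2\le200L\Delta$ on $\Omega$. Thus A\ref{A1} and A\ref{A2} hold with $G^2=200L\Delta$ and $W=O(Q)$, and A\ref{A4} holds with $\bar L=L$. Apply Theorem \ref{thm:smooth} b) and Remark 1.
\end{proof}

\section{No Tolerance and No Budget: AS-ANY method}\label{sec5}

\subsection{The Algorithm}

The budget is doubled in each round. The target of a round is a quarter of the estimated accuracy reached so far.

\medskip
\noindent{\bf Algorithm 3: AS-ANY} (\textbf{A}dditional \textbf{S}ampling - \textbf{ANY}time)
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Input: $x_0\in S$. Set $\hat x_0=x_0$, $D_0=1$ and $s=1$.
\item[\textbf{S1}] \textit{Candidate.} Let $K=2^s$. If $D_{s-1}>0$ and $K\ge16\Lambda$, let $y_s$ be the output of AS-ONE started at $x_0$ with $\eps=D_{s-1}/4000$. Otherwise let $y_s=\hat x_{s-1}$.
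\item[\textbf{S2}] \textit{Comparison.} Estimate $\|d(\hat x_{s-1})\|$ and $\|d(y_s)\|$, replacing $\nabla f$ by an average over $K$ new samples. Let $D_s$ be the smaller estimate and $\hat x_s$ a point that attains it.
\item[\textbf{S3}] \textit{Counter update.} Increase $s$ by one and return to S1.
\end{itemize}
The first $s$ rounds use $O(2^s)$ gradient evaluations.

\subsection{Convergence analysis}

\begin{assumption}\label{A5}
The bound \eqref{moment} holds on all of $S$ for some $p\in(1,2]$, and $\nabla f$ is H\"older continuous on $\Omega$ with exponent $\alpha\in(0,1]$ and constant $L>0$.
\end{assumption}

Put $p'=p/(p-1)$, $W(\eps)=2+2(\sigma/\eps)^{p'}$ and $K^*(\eps)=W(\eps)L^{1/\alpha}\Delta\,\eps^{-1-1/\alpha}$. If A\ref{A4} also holds, replace $K^*(\eps)$ by its minimum with $\sqrt{W(\eps)}\,\bar L\Delta\eps^{-2}$. Let $\eps(K)$ be the smallest $\eps>0$ such that
\begin{equation}\label{epsK}
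K\ge\max\big\{K^*(\eps),\ \Delta\eps^{-2},\ 64\Lambda(\sigma/\eps)^{p'},\ 16\Lambda G/\eps\big\}.
\end{equation}
For example, let $\alpha=1$, $p=2$ and $\sigma>0$. For large $K$, $\eps(K)$ is then of order $(L\Delta\sigma^2/K)^{1/4}$, and of order $(\bar L\Delta\sigma/K)^{1/3}$ under A\ref{A4}, with absolute constants.

\begin{theorem}\label{thm:any}
Under A\ref{A1} and A\ref{A5}, the sequence generated by AS-ANY satisfies
$$\limsup_{s\to\infty}\frac{\E\|d(\hat x_s)\|}{\eps(2^s)}\le14000 .$$
Moreover, almost surely $d(\hat x_s)\to0$ and every accumulation point of $\{\hat x_s\}$ is stationary for \eqref{problem}.
\end{theorem}
\begin{proof}
Write $\eps_s=\eps(2^s)$. Doubling $\eps$ at least halves the right side of \eqref{epsK}, and $\Lambda$ increases with $K$. Hence $\eps_s\le2\eps_{s+1}$.

Let $e_s$ be the sum of the norms of the two gradient errors in step S2. Since $2^s\ge(\sigma/\eps_s)^{p'}$, Lemma \ref{lem:avg} gives $\E e_s\le6\eps_s$. The projection is nonexpansive, so for $s\ge1$
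\begin{equation}\label{compare}
\|d(\hat x_s)\|\le D_s+e_s,\qquad D_s\le\min\{\|d(\hat x_{s-1})\|,\|d(y_s)\|\}+e_s .
\end{equation}
By induction, $\E D_s<\infty$.

Let $s$ be so large that $K=2^{s+1}\ge\max\{64\Lambda,\Delta+1/\Delta\}$, and condition on the first $s$ rounds. Suppose first that $\eps=D_s/4000\ge\eps_{s+1}$. Then A\ref{A2} holds with some $W\le W(\eps)$, and \eqref{epsK} implies the hypotheses of Theorem \ref{thm:smooth}. By Remark 1, $\|d(y_{s+1})\|\le D_s/4$ with probability at least $0.9$. The conditional mean of $\min\{\|d(\hat x_s)\|,\|d(y_{s+1})\|\}$ is then at most $0.35D_s+e_s$. If instead $D_s<4000\eps_{s+1}$, this minimum is at most $4000\eps_{s+1}+e_s$. Therefore \eqref{compare} gives
$$\E D_{s+1}\le0.35\,\E D_s+4000\eps_{s+1}+6\eps_s+6\eps_{s+1},$$
and so
$$\frac{\E D_{s+1}}{\eps_{s+1}}\le0.7\,\frac{\E D_s}{\eps_s}+4018 .$$
With \eqref{compare}, the upper limit in the statement is at most $4018/0.3+6<14000$.

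Finally, $\eps(K)=O(K^{-c})$ for some $c>0$, so $\sum_s\E\|d(\hat x_s)\|<\infty$. Thus $d(\hat x_s)\to0$ almost surely. The last claim follows from the continuity of $d$ and Theorem \ref{thm:bmr}.
\end{proof}

\section{Conclusions}\label{sec6}

One additional sample says little about a single step, but its accumulated outcomes are enough to control a whole run. They determine the step length, the effective sample size and the type of gradient estimate, and they protect the method against bad directions. The resulting complexity does not depend on the number of terms, and its leading term is minimax optimal on the smooth, mean-square smooth, heavy-tailed and nonsmooth classes.

The absolute constants are large, each iteration needs $O(\log K)$ vector operations, and no numerical experiments are reported. We do not claim that the additive overhead is the smallest possible. Two further questions are whether the restarts in AS-ANY can be avoided and whether the tolerance can be removed in the nonsmooth case.

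\end{document}
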